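# Almost-Everywhere Guarantees for Multi-Agent Combinatorial Bandits with Nonlinear Habituation and Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a decision maker who repeatedly chooses a subset of agents to serve, when each choice moves hidden states of habituation and recovery and the system's parameters are unknown. Regret is measured against the best action sequence in the true system. Optimal schedules can be aperiodic, can have no gap over their rivals, and can fail to identify the parameters. We show that, for Lebesgue-almost every parameter, none of this prevents fast learning. For every contracting real-analytic model, including those with unknown nonlinear dynamics, regret over $n$ periods is $O(\log n)$ almost surely. In expectation it is $\log n$ times any diverging factor, and that factor cannot be removed. For generalized linear rewards and known dynamics that are merely contracting, regret $O(n^\epsilon)$ is attainable for every $\epsilon>0$, but no fixed subpolynomial rate is attainable in all such models. For nonexpansive dynamics, regret can be of order $\sqrt n$ at almost every parameter. The upper bounds rest on two rigidity results that limit what a recurrent schedule can reveal.

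## 1. Introduction

Outreach programs, advertising campaigns and retention efforts change the people they target. Frequent contact dulls the response, and rest restores it. A planner must therefore learn how each person responds while accounting for the effect of today's allocation on later rewards. Adams et al. (2025) formalized this problem as Combinatorial Bandits with Recovery and Habituation (COBRAH). Their goal is logarithmic regret against the optimal action sequence of a fully informed oracle.

We ask when that goal can be met. Known logarithmic bounds require either a gap between the best policy and the rest, or an optimal policy whose own data identify the system. Habituation models need have neither property. We show that contraction of the dynamics and finiteness of the action set can replace both, outside a null set of parameters.

### 1.1. Application to Visit Planning

Consider one patient of a community health worker. Fatigue follows $x_{t+1}=(x_t+y_t)/2$, where $y_t\in\{0,1\}$ indicates a visit, and the mean reward is

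$$y_t(\theta-x_t).\tag{1}$$

If $\theta$ is known to lie in $[5/4,3/2]$, every visit has positive immediate reward. A policy that maximizes an upper confidence bound on that reward, as those of Adams et al. do, always visits and earns $\theta-1$ per period in the long run. Alternating earns $(\theta-1/3)/2$, which is larger by at least $1/12$. Their regret proof does not register this loss, because it compares actions at the states that the policy itself has produced. Competing with the optimal sequence needs a different argument.

### 1.2. Contributions

1. We prove logarithmic regret at almost every parameter of every contracting analytic model (Theorem 1). No gap, identifiability or excitation condition is imposed. The main tool is a closing lemma, which shows that recurrent schedules reveal only countably many different functions of the parameter.
2. We prove regret $O(n^\epsilon)$ at almost every parameter for generalized linear rewards and arbitrary known contracting dynamics (Theorem 2). Here an entropy argument replaces countability.
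3. We show that both rates are sharp, and that neither the null set nor strict contraction can be dropped (Theorem 3).

| Model class | Expected regret at almost every parameter | Lower bound for some model in the class |
|---|---|---|
| Contracting, analytic | $O(a(n)\log n)$, for any $a(n)\uparrow\infty$ | $O(\log n)$ is unattainable |
| Contracting, Lipschitz, generalized linear | $O(n^\epsilon)$, for any $\epsilon>0$ | Any prescribed $n^{o(1)}$ rate is unattainable |
| Nonexpansive, analytic | Not covered | Order $\sqrt n$ almost everywhere |

## 2. Literature review

Three streams of work bear on these results.

### 2.1. Bandits with habituation and recovery

Mintz et al. (2020) introduced the single-play model that Adams et al. (2025) extend. Our benchmark is a form of policy regret (Arora et al. 2012). Non-myopic analyses of related models give regret polynomial in $n$, against lookahead oracles (Pike-Burke and Grünewälder 2019, Leqi et al. 2021) or approximate planners (Simchi-Levi et al. 2021, Papadigenopoulos et al. 2022). Logarithmic bounds for finite policy classes and finite deterministic systems depend on a gap (Graves and Lai 1997, Ortner 2010).

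### 2.2. Fast rates in adaptive control

The closest result for nonlinear systems is due to Wang et al. (2025). They obtain polylogarithmic regret in an episodic problem with continuous actions and process noise. They assume that the optimal policy is persistently exciting and depends smoothly on the parameter. Lale et al. (2020) also require excitation, for linear systems. Without it, $\sqrt n$ is unavoidable in linear-quadratic control (Simchowitz and Foster 2020), linear bandits on a sphere (Rusmevichientong and Tsitsiklis 2010) and pricing (Keskin and Zeevi 2014). Our Lemma 4 adapts the perturbation behind those lower bounds.

Our outer loop accepts the first unrejected hypothesis in a list, following Cover (1973). Slowly growing forced exploration is standard (Tekin and Liu 2011, Cowan and Katehakis 2015). The new content is the existence of a suitable list.

### 2.3. Ergodic optimization

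Optimal orbits are typically periodic in special families (Bousch 2000) and after generic perturbations of the objective (Contreras 2016, Gao et al. 2025). Those results do not cover an arbitrary fixed model, and we neither assume nor prove periodicity. Lemma 1(c) is standard in this literature. The word count in Proposition 4 is in the spirit of Bressaud and Quas (2007). Noetherian arguments have long been used for observability (Sontag 1979), but we have not seen our Lemma 3 elsewhere.

## 3. Model description

### 3.1. Combinatorial Bandits with Recovery and Habituation

There are $m$ agents and a finite set $\mathcal S$ of super-arms, such as all subsets of size at most $C$. The joint state $x_t\in\mathcal X\subset\mathbb R^{d_x}$ is hidden. The parameter $\theta\in\Theta\subset\mathbb R^d$ and the initial state are unknown. Choosing $S_t$ produces the next state and an observation,

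$$x_{t+1}=f_{S_t}(\theta,x_t),\qquad z_t=g_{S_t}(\theta,x_t)+\xi_t\in\mathbb R^m,$$

and earns the payoff $r_{S_t}(g_{S_t}(\theta,x_t))$. The functions $f_S,g_S,r_S$ are known.

Semi-bandit feedback corresponds to making the coordinates of $g_S$ outside $S$ constant and letting $r_S$ sum the others. Full feedback, nonlinear objectives and interactions among agents are also included.

The regret $R(n)$ is the largest total payoff of any sequence of $n$ super-arms, started from the true initial state, minus the policy's total payoff.

### 3.2. Technical Assumptions

**Assumption 1.** *Conditionally on the past and on $S_t$, $\mathbb E\,e^{\langle v,\xi_t\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$.*

Gaussian and Bernoulli observations qualify.

**Assumption 2.** *$\Theta$ and $\mathcal X$ are compact, convex and semialgebraic, with nonempty interiors. Each $r_S$ is $C^2$. For some $\lambda\in(0,1)$, every map $f_S(\theta,\cdot):\mathcal X\to\mathcal X$ is $\lambda$-Lipschitz.*

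Adams et al. allow $\lambda=1$. Theorem 3(iv) shows why we exclude it. Our upper bounds use Assumptions 1 and 2 together with one of the following two.

**Assumption 3 (Analytic model).** *Each $f_S$ and $g_S$ is real-analytic on a neighborhood of $\Theta\times\mathcal X$.*

This permits unknown polynomial dynamics, logistic links and contracting recurrent networks with tanh activations.

**Assumption 4 (Lipschitz model).** *The maps $f_S$ do not depend on $\theta$, and*

$$g_{S,i}(\theta,x)=\gamma\big(\langle\phi_{S,i}(x),\theta\rangle+\omega_{S,i}(x)\big),$$

*where $\phi_{S,i},\omega_{S,i}$ are Lipschitz, $\gamma\in C^2(\mathbb R)$ and $\gamma'>0$.*

Here nothing needs to be differentiable in the state.

### 3.3. Preliminaries and Concentration Inequality

A *schedule* is a sequence $\mathbf S\in\mathcal S^{\mathbb Z}$. Playing it means playing $S_1,S_2,\dots$. Schedules form a compact space with shift map $\mathsf T$.

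A *minimal set* is a nonempty closed shift-invariant set of schedules that contains no smaller one. Every nonempty closed invariant set contains a minimal set. In a minimal set, all orbits visit any given nonempty relatively open subset with uniformly bounded gaps.

By contraction, each schedule has a unique two-sided trajectory $X_t(\theta,\mathbf S)$ in $\mathcal X$. Put

$$G_t(\theta,\mathbf S)=g_{S_t}(\theta,X_t(\theta,\mathbf S)),\qquad W_n(\theta,\mathbf S)=\sum_{t=1}^n r_{S_t}(G_t(\theta,\mathbf S)).$$

Write $\theta\sim\theta'$ if $G_0(\theta,\cdot)=G_0(\theta',\cdot)$.

**Lemma 1.** *There are a constant $H$ and a continuous function $V$ on $\Theta$ such that:*

*(a) $G_0$ and its $\theta$-derivative are jointly continuous. The functions $G_t(\cdot,\mathbf S)$ and $W_n(\cdot,\mathbf S)/n$ are uniformly bounded in $C^{1,1}$.*

*(b) When $\mathbf S$ is played from any state, the mean observations are $G_t+\beta_t$ with $\sum_t|\beta_t|\le H$. The payoff over $n$ periods is within $H$ of $W_n$.*

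*(c) $nV(\theta)\le\max_{\mathbf S}W_n(\theta,\mathbf S)\le nV(\theta)+H$. Every $\theta$ has an* ideal *schedule, meaning one with $W_n(\theta,\mathsf T^t\mathbf S)\ge nV(\theta)-2H$ for all $t$ and $n$.*

The *shortfall* of a block of $n$ periods is $nV(\theta)$ minus its payoff. Regret exceeds total shortfall by at most $2H$. The ideal schedules for $\theta$ form a closed invariant set, so they include a minimal set.

**Definition 1.** Let $\varphi:B\to\mathbb R^\rho$ be continuous, with $B\subset\Theta$ and $\rho\le d$, and let $\kappa\in\mathbb N$. A schedule *$\kappa$-reveals $\varphi$ on $B$* if, for all $t$ and all $\theta,\theta'\in B$,

$$\kappa^{-1}|\varphi(\theta)-\varphi(\theta')|\le\max_{t\le s<t+\kappa}|G_s(\theta,\mathbf S)-G_s(\theta',\mathbf S)|\le\kappa|\varphi(\theta)-\varphi(\theta')|.$$

Such a schedule teaches us $\varphi(\theta)$ and nothing else. After playing $\mathbf S$ for a block of periods, write $\mathrm{SSE}(\theta')=\sum_t|z_t-G_t(\theta',\mathbf S)|^2$, with time counted from the start of the block.

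**Lemma 2.** *Let $B$ be compact and contain some $\theta^\circ\sim\theta$. Play a schedule that $\kappa$-reveals $\varphi$ on $B$ for $n$ periods from any state, and let $\hat\theta$ minimize $\mathrm{SSE}$ over $B$. Then*

$$\mathbb P\big(n|\varphi(\hat\theta)-\varphi(\theta^\circ)|^2>s\big)\le Ke^{-s/K}\qquad(s\ge0),$$

*where $K$ depends only on the model, $\kappa$ and the diameter of $\varphi(B)$.*

We use three classical results.

- **Frisch (1967).** The ring of germs of real-analytic functions along a compact semialgebraic subset of Euclidean space is Noetherian.
- **Alexandrov** (Evans and Gariepy 1992, Section 6.4). A convex function has a second-order Taylor expansion at almost every point. The same then holds for a locally semiconvex function, meaning one that is locally convex after adding a quadratic.
- **Dudley** (Vershynin 2018, Theorem 8.1.6). Let $M$ be a continuous process on a subset of $\mathbb R^d$ of diameter $\delta$, with centered increments that are sub-Gaussian with parameter $L|u-u'|$. Then $\sup|M(u)-M(u')|\le K_dL\delta(1+s)$ with probability at least $1-2e^{-s^2}$.

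## 4. Policies for Competing with the Optimal Sequence

Both policies share an outer loop. This section states the results and sketches the arguments. Complete proofs are in the Electronic Companion. All selections in the algorithms are from compact sets and are taken to be Borel.

### 4.1. Selecting a Parameter Set

**Algorithm 1.** The inputs are nonempty compact sets $\Theta_1,\Theta_2,\dots$ covering almost all of $\Theta$, a base policy $\pi_\ell$ for each, and positive sequences $b_j,\tau_j$. Fix a schedule $\mathbf E$ in whose positive half every word of length $k$ has limiting frequency $|\mathcal S|^{-k}$. In stage $j=1,2,\dots$:

1. Play $\mathbf E$ for $b_j$ periods.
2. Let $\ell_j$ be the least $\ell$ with $\min_{\Theta_\ell}\mathrm{SSE}\le\min_\Theta\mathrm{SSE}+\tau_jb_j$.
3. Run a fresh copy of $\pi_{\ell_j}$ for $N_j=2^{2^j}$ periods.

Step 2 is well defined because the union of the sets is dense.

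**Proposition 1 (Selection).** *Suppose some $\Theta_\ell$ contains a point equivalent to $\theta$, and let $\ell(\theta)$ be the least such index. If $\tau_j\to0$ and $\tau_j^2b_j\to\infty$, then for some $c>0$ and all large $j$,*

$$\mathbb P(\ell_j\ne\ell(\theta))\le2e^{-c\tau_j^2b_j}.$$

### 4.2. Analytic Models

#### 4.2.1. Algorithm

A *cell* is a compact set $\Theta_\ell$ equipped with a map $\varphi$, constants $\kappa,K$, and a schedule $\mathbf S^{\theta'}$ for each $\theta'\in\Theta_\ell$. Each of these schedules must $\kappa$-reveal $\varphi$ on $\Theta_\ell$ and satisfy

$$nV(\theta)-W_n(\theta,\mathbf S^{\theta'})\le K\big(1+n|\varphi(\theta)-\varphi(\theta')|^2\big)\qquad(\theta\in\Theta_\ell,\ n\ge1).\tag{2}$$

Within a cell, errors that the schedule cannot detect are harmless, and those it can detect have a quadratic cost.

**Algorithm 2.** Start from any $\hat\theta\in\Theta_\ell$. In epoch $k=1,2,\dots$, play $\mathbf S^{\hat\theta}$ for $2^k$ periods. Then replace $\hat\theta$ by a minimizer of that epoch's $\mathrm{SSE}$ over $\Theta_\ell$.

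#### 4.2.2. Regret

**Theorem 1 (Logarithmic regret).** *Under Assumptions 1–3, there is a list of cells for which Algorithm 1, with Algorithm 2 as base policy, has the following properties. For almost every $\theta$ there is a finite $K(\theta)$, depending on the tuning, such that from every initial state:*

*(a) With $b_j=2^j$ and $\tau_j=1/j$,*

$$\limsup_{n\to\infty}\frac{R(n)}{\log n}\le K(\theta)\quad\text{almost surely.}$$

*(b) Let $a:\mathbb N\to[1,\infty)$ be nondecreasing and unbounded. With $b_j=\lceil a(j)2^j\rceil$ and $\tau_j=a(j)^{-1/4}$,*

$$\mathbb E R(n)\le K(\theta)\,a(n)\log n\quad\text{for all }n\ge2.$$

Two propositions supply the cells. A *chart* is a triple $(B,\varphi,\kappa)$, where $B\subset\Theta$ is an open ball, $\varphi$ is an analytic submersion on $B$, and $\kappa\in\mathbb N$.

**Proposition 2 (Countably many charts).** *There are a countable family of charts and a set $\Theta_0$ of full measure with the following property. For every $\theta\in\Theta_0$ and every minimal set $Y$, some chart in the family has $\theta\in B$ and is such that every schedule in $Y$ $\kappa$-reveals $\varphi$ on $B$.*

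There are uncountably many minimal sets, and the optimal one depends on $\theta$. We therefore cannot discard a null set for each. Instead, we approximate $Y$ by periodic schedules that are exactly blind, to first order, to every parameter direction that $Y$ misses. Only countably many null sets are then needed.

**Proposition 3 (Quadratic loss).** *Countably many cells cover almost all of $\Theta$.*

The best value among schedules revealing a given $\varphi$ is a semiconvex function of $\varphi(\theta)$. Alexandrov's theorem then gives (2) almost everywhere.

The theorem extends to clipped dynamics of the kind simulated by Adams et al.

**Corollary 1.** *Theorem 1 also holds when $f_S(x)=\mathrm{proj}_{[0,1]^{d_x}}(Dx+q_S)$ is known, $\|D\|<1$, and each $g_S$ is analytic near $\Theta\times\mathbb R^{d_x}$.*

### 4.3. Lipschitz Models

#### 4.3.1. Algorithm

The *features* of $\mathbf S$ at time $t$ are the vectors $\phi_{t,i}=\phi_{S_t,i}(X_t(\mathbf S))$. The functions $G_t$ depend only on the projection of $\theta$ onto the span of all features of all schedules. Null sets pull back to null sets under that projection, so we may assume the span is $\mathbb R^d$. Then $\sim$ is equality. Concatenating finitely many long words gives a periodic schedule $\mathbf E^\circ$ whose features span $\mathbb R^d$, and which therefore reveals the identity map.

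For an orthogonal projector $\Pi$, call $(\mathbf S,\Pi)$ *$\kappa$-adapted* if all features of $\mathbf S$ lie in the range of $\Pi$ and

$$\max_{t\le s<t+\kappa,\ i\le m}|\langle\phi_{s,i},v\rangle|\ge|\Pi v|/\kappa\quad\text{for all }t,v.\tag{3}$$

Such a schedule $\kappa'$-reveals $\theta\mapsto\Pi\theta$ on $\Theta$, with $\kappa'$ depending only on $\kappa$ and the model. For a minimal set $Y$, let $\Pi_Y$ project onto the span of its features. By continuity and bounded gaps, all pairs $(\mathbf S,\Pi_Y)$ with $\mathbf S\in Y$ are $\kappa$-adapted for one $\kappa$.

Fix $0<\epsilon\le1/10$. Proposition 4 below sorts the minimal sets into countably many classes, each with a common $\kappa$. For class $\ell$, let $\mathcal K_\ell$ consist of the triples $(\theta,\mathbf S,\Pi)$ such that:

- $\mathbf S$ is ideal for $\theta$;
- $(\mathbf S,\Pi)$ is $\kappa$-adapted;
- $\Pi$ lies in the closure of the class's projectors.

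This set is compact. Let $\Theta_\ell$ be its projection to $\Theta$. The sets $\Theta_\ell$ cover $\Theta$.

**Algorithm 3.** Given a horizon $N$, start with all triples in $\mathcal K_\ell$ active. In phase $k=1,2,\dots$, put $s=2^{-k}$ and $\eta=s^{5\epsilon}$.

1. Choose a maximal family of active triples whose projectors are pairwise at least $s^2$ apart.
2. For each chosen triple, with projector $\bar\Pi$, play its schedule for $\lceil(s\eta)^{-2}\log^2N\rceil$ periods. Let $\hat\theta$ minimize $\mathrm{SSE}$ over $\Theta$. Deactivate all triples whose parameter $\theta'$ has $|\bar\Pi(\theta'-\hat\theta)|>s\eta/4$.
3. Play $\mathbf E^\circ$ for $\lceil\eta^{-2}\log^2N\rceil$ periods and compute $\hat\theta$ likewise. Deactivate all triples with $|\theta'-\hat\theta|>\eta/2$.

If no triple remains active, play arbitrarily.

#### 4.3.2. Regret

**Theorem 2 (Arbitrarily small exponent).** *Under Assumptions 1, 2 and 4, for every $\epsilon'>0$ there is a policy with $\mathbb ER(n)\le K(\theta)n^{\epsilon'}$ for almost every $\theta$, every initial state and every $n$.*

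**Proposition 4 (Few subspaces).** *The minimal sets can be sorted into countably many classes, each with a common $\kappa$, so that within a class every $\delta$-separated family of projectors $\Pi_Y$ has $O(\delta^{-\epsilon})$ members.*

Minimal sets that share a long word have nearly the same projector. Minimal sets of nearly equal entropy, built from the same short words, leave little room for disjoint sets of long words.

**Proposition 5 (Loss of a surviving schedule).** *Fix a class $\ell$. For almost every $\theta$, the following holds for all sufficiently small $s=2^{-k}$, with $\eta=s^{5\epsilon}$. Let $(\theta,\mathbf S,\Pi)$ and $(\theta+e,\mathbf S',\Pi')$ belong to $\mathcal K_\ell$, with $|e|\le\eta$ and $|\Pi e|,|\Pi'e|\le s\eta$. Then*

$$nV(\theta)-W_n(\theta,\mathbf S')=O(1+ns^2/\eta),$$

*uniformly in $n$, $s$ and the two triples.*

## 5. Lower Bounds

Say that a policy *suffers $\psi$ at $\theta$* if $\mathbb P_\theta(R(n)\ge\psi(n))>1/3$ for infinitely many $n$.

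**Theorem 3.** *Each statement below holds for a model with one agent, two actions, known dynamics, a known initial state and standard Gaussian noise.*

*(i) In some model satisfying Assumptions 1–3, no policy has $\mathbb ER(n)=O(\log n)$ at almost every $\theta$.*

*(ii) In model (1) with $\Theta=[0,2]$, every policy suffers $\sqrt n/\log^4n$ at some $\theta$.*

*(iii) For every $\psi(n)=n^{o(1)}$ there is a model satisfying Assumptions 1, 2 and 4 in which every policy suffers $\psi$ on a set of positive measure.*

*(iv) In some analytic model with $\lambda=1$, every policy suffers $\sqrt n/9$ at almost every $\theta$.*

## 6. Managerial Implications and Extensions

1. *A visit with positive immediate value can still be a mistake.* Model (1) shows that guarantees for habituation models should be stated against whole schedules.
2. *Dedicated experimentation can be rare in the long run.* In Theorem 1(a), only $O(\log n)$ periods go to a test schedule. All others follow a schedule that is ideal for the current estimate.
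3. *Assumptions about memory matter.* Allowing an effect to persist forever can move typical regret from $\log n$ to $\sqrt n$.

These results concern statistical rates. The constants $K(\theta)$ are not explicit, we do not bound their dependence on $m$, and we make no claim of computational efficiency. Dynamics that are both unknown and non-analytic remain open.

## 7. Conclusion

Logarithmic regret against the optimal sequence cannot hold at every parameter, even for one patient with linear fatigue. It does hold at almost every parameter of every contracting analytic model. For generalized linear rewards with known dynamics, contraction alone already makes the typical regret exponent arbitrarily small.

# Electronic Companion: Proofs of Theoretical Results

## EC.1. Lemma 1

**(a)** Start from a fixed state at time $t-N$. The resulting state at time $t$ converges uniformly to $X_t$ as $N\to\infty$. If the dynamics do not depend on $\theta$, the claim follows at once.

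Under Assumption 3, the state and its $\theta$-derivative $J$ follow the *tangent system*

$$F_S(x,J)=\big(f_S(\theta,x),\ \partial_xf_S(\theta,x)J+\partial_\theta f_S(\theta,x)\big).\tag{4}$$

Since $\|\partial_xf_S\|\le\lambda$, these maps preserve $\mathcal Z=\mathcal X\times\{\|J\|_F\le J_{\max}\}$ for a large $J_{\max}$. Two points of $\mathcal Z$ driven by the same $N$ actions end $O(N\lambda^N)$ apart. Hence the first derivatives also converge uniformly. The second derivatives obey a recursion with linear part $\partial_xf_S$ and a bounded inhomogeneous term, so they are uniformly bounded. This proves (a).

**(b)** The initial discrepancy in the state decays geometrically, and $g_S$ and $r_S$ are Lipschitz on the relevant compact sets.

**(c)** Let $M_n=\max_{\mathbf S}W_n(\theta,\mathbf S)$. Splitting a schedule, and concatenating two optimal ones using (b), gives

$$M_n+M_{n'}-H\le M_{n+n'}\le M_n+M_{n'}.$$

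By Fekete's lemma, $V=\lim M_n/n$ exists and $nV\le M_n\le nV+H$. The convergence is uniform, so $V$ is continuous.

In a schedule attaining $M_N$, the periods before and after any window of length $n$ in $[1,N]$ earn at most $(N-n)V+2H$. The window therefore earns at least $nV-2H$. Shift these schedules by $\lfloor N/2\rfloor$ and take a limit point. ∎

## EC.2. Lemma 2

We may assume $n\ge\kappa$. The difference $\Delta_t=G_t(\theta',\mathbf S)-G_t(\theta^\circ,\mathbf S)$ is a $\kappa$-Lipschitz function of $u=\varphi(\theta')$. Thus $M(u)=\sum_t\langle\xi_t,\Delta_t\rangle$ has sub-Gaussian increments with $L=\sigma\kappa\sqrt n$, and it vanishes at $\varphi(\theta^\circ)$.

Let $\delta=|\varphi(\hat\theta)-\varphi(\theta^\circ)|$. Definition 1 and the inequality $\mathrm{SSE}(\hat\theta)\le\mathrm{SSE}(\theta^\circ)$ give

$$\frac{n\delta^2}{2\kappa^3}\le\sum_t|\Delta_t|^2\le2M(\varphi(\hat\theta))+2H\kappa\delta.$$

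The last term is bounded. If $2^j<\sqrt n\,\delta\le2^{j+1}$ and $j$ is large, then $M$ exceeds $4^j/(8\kappa^3)$ somewhere within distance $2^{j+1}/\sqrt n$ of $\varphi(\theta^\circ)$. By Dudley's inequality, this has probability at most $2e^{-c4^j}$. Sum over $j$. ∎

## EC.3. Proposition 1

Put $\Delta_t=G_t(\theta',\mathbf E)-G_t(\theta,\mathbf E)$. Then

$$\mathrm{SSE}(\theta')-\mathrm{SSE}(\theta)=\sum_t|\Delta_t|^2-2\sum_t\langle\xi_t+\beta_t,\Delta_t\rangle.$$

By Dudley's inequality, for large $j$ the last term is at most $\tau_jb_j/2$ in absolute value for all $\theta'$, except with probability $2e^{-c\tau_j^2b_j}$. On this event $\mathrm{SSE}(\theta)\le\min_\Theta\mathrm{SSE}+\tau_jb_j/2$, so $\ell(\theta)$ passes the test.

The function $G_0$ is a uniform limit of functions of finitely many actions, and it is uniformly Lipschitz in the parameter. Therefore $b_j^{-1}\sum_t|\Delta_t|^2$ converges, uniformly in $\theta'$, to

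$$\mathbb E|G_0(\theta',\mathbf U)-G_0(\theta,\mathbf U)|^2,$$

where $\mathbf U$ has independent uniform entries. By continuity and full support, this limit vanishes only when $\theta'\sim\theta$. It thus has a positive minimum on the compact set $\bigcup_{\ell<\ell(\theta)}\Theta_\ell$. Since $\tau_j\to0$, all these indices fail the test on the same event for large $j$. ∎

## EC.4. Proposition 2

Fix $\theta$, and let $Z_t(\mathbf S)=(X_t,D_\theta X_t)$ be the trajectory of (4).

**Lemma 3 (Closing lemma).** *Let $Y$ be a minimal set. Every $\mathbf S\in Y$ is a limit of periodic schedules $\mathbf P$ with the following property. If functions $(h_S)_{S\in\mathcal S}$ are analytic near $\mathcal Z$ and $h_{S'_0}(Z_0(\mathbf S'))=0$ for all $\mathbf S'\in Y$, then $h_{P_0}(Z_0(\mathbf P))=0$.*

*Proof.* For a nonempty relatively open $U\subset Y$, let $I(U)$ be the ideal of analytic germs along $\mathcal Z$ that vanish on $Z_0(U)$. By Frisch's theorem, some $I=I(U)$ is maximal among these ideals. Shrinking $U$ can only enlarge the ideal, so

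$$I(U')=I\quad\text{for every nonempty open }U'\subset U.\tag{5}$$

Let $A\subset\mathcal Z$ be the common zero set of $I$. It is closed and nonempty.

Choose $a<0<b$ with $\mathsf T^a\mathbf S,\mathsf T^b\mathbf S\in U$. By minimality, $|a|$ and $b$ can be arbitrarily large. Let $\mathbf P$ have period $b-a$ and agree with $\mathbf S$ on $[a,b)$. Put $F^{(t)}=F_{S_{a+t-1}}\circ\dots\circ F_{S_a}$ and

$$U'=\{\mathbf S'\in U:\ \mathsf T^{b-a}\mathbf S'\in U,\ S'_t=S_{a+t}\text{ for }0\le t<b-a\}.$$

This set is open and contains $\mathsf T^a\mathbf S$.

If $h\in I$, then $h\circ F^{(b-a)}$ vanishes on $Z_0(U')$, so it belongs to $I$ by (5). Hence $F^{(b-a)}$ maps $A$ into itself. Its iterates converge to $Z_a(\mathbf P)$, so $Z_a(\mathbf P)\in A$.

Finally, $h_{S_0}\circ F^{(-a)}$ vanishes on $Z_0(U')$, because $Y$ is shift-invariant. It therefore belongs to $I$ and vanishes at $Z_a(\mathbf P)$. Its value there is $h_{P_0}(Z_0(\mathbf P))$. ∎

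*Proof of Proposition 2.*

**Step 1: the family and the null set.** A *probe* is a function $G_{0,i}(\cdot,\mathbf P)$, where $\mathbf P$ is periodic and $i\le m$ indexes a coordinate. There are countably many probes. Each is analytic on $\operatorname{int}\Theta$ by the implicit function theorem, since $X_0(\theta,\mathbf P)$ is the fixed point of an analytic contraction. Our family consists of all charts in which $B$ has rational center and radius and the components of $\varphi$ are probes.

The Gram determinant of the gradients of finitely many probes is analytic. It therefore vanishes identically or on a null set. Remove all these null sets from $\operatorname{int}\Theta$ to obtain $\Theta_0$. Then:

$$\text{probes with dependent gradients at a point of }\Theta_0\text{ have dependent gradients everywhere.}\tag{6}$$

**Step 2: choosing $\varphi$.** Fix $\theta\in\Theta_0$ and $Y$. Let $\mathcal W$ be the span of the gradients $\nabla G_{0,i}(\theta,\mathbf S)$ over $\mathbf S\in Y$ and $i\le m$, and let $\rho=\dim\mathcal W$. Let $\mathcal P$ be the set of periodic schedules all of whose $m$ probes have gradients in $\mathcal W$ at $\theta$.

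Apply Lemma 3 to the functions

$$h_S(x,J)=\big(\partial_\theta g_{S,i}(\theta,x)+\partial_xg_{S,i}(\theta,x)J\big)v,\qquad v\perp\mathcal W,\ i\le m.$$

It shows that $Y$ lies in the closure of $\mathcal P$. By Lemma 1(a), the gradients at $\theta$ of the probes from $\mathcal P$ span $\mathcal W$. Choose $\rho$ of these probes with independent gradients and collect them in $\varphi$.

**Step 3: the upper inequality.** Complete $\varphi$ to a coordinate system that maps a neighborhood $O$ of $\theta$ onto a product of balls $O_1\times O_2$. By (6), the gradient of every probe from $\mathcal P$ lies in the span of the gradients of $\varphi$ throughout $O$. Each such probe is therefore a function of $\varphi$ on $O$.

Taking limits gives $G_0(\cdot,\mathbf S)=\Gamma_{\mathbf S}\circ\varphi$ on $O$ for all $\mathbf S\in Y$. By Lemma 1(a), $D\Gamma_{\mathbf S}(u)$ is jointly continuous in $(\mathbf S,u)$, and it is bounded after shrinking $O_1$. Since $Y$ is shift-invariant, the upper inequality of Definition 1 follows. If $\rho=0$, the lower inequality is trivial.

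**Step 4: the lower inequality.** Put $u_0=\varphi(\theta)$. The rows of the matrices $D\Gamma_{\mathbf S}(u_0)$, $\mathbf S\in Y$, span $\mathbb R^\rho$ because $\dim\mathcal W=\rho$. So there are finitely many $\mathbf S^j\in Y$ and a constant $c>0$ with

$$\max_j|D\Gamma_{\mathbf S^j}(u_0)e|\ge2c|e|\quad\text{for all }e.$$

Shrink $O_1$ and choose neighborhoods $U_j$ of $\mathbf S^j$ in $Y$ so that $\|D\Gamma_{\mathbf S}(u)-D\Gamma_{\mathbf S^j}(u_0)\|\le c$ on $U_j\times O_1$. For any $u,u'\in O_1$, some $j$ then has $|\Gamma_{\mathbf S}(u)-\Gamma_{\mathbf S}(u')|\ge c|u-u'|$ for all $\mathbf S\in U_j$.

Every orbit in $Y$ visits each $U_j$ with bounded gaps. The lower inequality therefore holds for large $\kappa$. Take a rational ball $B$ with $\theta\in B\subset O$. ∎

## EC.5. Proposition 3

Fix a chart and a closed rational ball $B'\subset B$. Let $\mathcal F$ be the closed set of schedules that $\kappa$-reveal $\varphi$ on $B$. Let $\mathcal K$ be the compact set of pairs $(\theta,\mathbf S)\in B'\times\mathcal F$ with $\mathbf S$ ideal for $\theta$, and let $A$ be its projection to $\Theta$. By Proposition 2, these countably many sets $A$ cover $\Theta_0$.

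For an integer $K$, let $A_K$ consist of those $\theta\in A$ that satisfy (2) for every pair $(\theta',\mathbf S^{\theta'})\in\mathcal K$. Each $A_K$ is compact, and selecting one schedule for each of its points makes it a cell. It remains to show that almost every $\theta\in A$ lies in some $A_K$.

For $\mathbf S\in\mathcal F$ we can write $W_n(\cdot,\mathbf S)/n=w_{n,\mathbf S}\circ\varphi$ on $B$. Composing with local sections of $\varphi$ shows that the functions $w_{n,\mathbf S}$ are locally uniformly $C^{1,1}$ on the open set $\varphi(B)$. Therefore

$$v=\sup_{n\ge1,\ \mathbf S\in\mathcal F}\big(w_{n,\mathbf S}-H/n\big)$$

is locally semiconvex. By Lemma 1(c), $v\circ\varphi\le V$ on $B$, with equality on $A$.

Submersions pull null sets back to null sets. By Alexandrov's theorem, for almost every $\theta\in A$ the point $u=\varphi(\theta)$ satisfies

$$v(u)-2v(u+e)+v(u+2e)=O(|e|^2)\quad\text{as }e\to0.$$

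Take any $(\theta',\mathbf S)\in\mathcal K$, and put $e=\varphi(\theta')-u$ and $w=w_{n,\mathbf S}$. Idealness gives $w(u+e)\ge v(u+e)-2H/n$. The definition of $v$ gives $w\le v+H/n$. For $|e|$ below a threshold that depends on $\theta$,

$$\begin{aligned}w(u)&\ge2w(u+e)-w(u+2e)-O(|e|^2)\\&\ge2v(u+e)-v(u+2e)-5H/n-O(|e|^2)\\&\ge V(\theta)-5H/n-O(|e|^2).\end{aligned}$$

The constants do not depend on $n$, $\theta'$ or $\mathbf S$. Above the threshold, (2) holds for large $K$ because payoffs are bounded. ∎

## EC.6. Theorem 1

List the nonempty cells of Proposition 3, and let $\theta$ belong to their union. Choose $\theta^\circ\sim\theta$ in cell $\ell(\theta)$. Equivalent parameters have the same $W_n$ and the same $V$.

Consider a run of Algorithm 2 on this cell. Let $\hat\theta_k$ be the estimate from epoch $k$, and put $\zeta_k=2^k|\varphi(\hat\theta_k)-\varphi(\theta^\circ)|^2$. By Lemma 2, $\zeta_k$ has a uniformly bounded second moment given the earlier epochs. By (2) and Lemma 1(b), any initial part of epoch $k+1$ has shortfall $O(1+\zeta_k)$.

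A run of length $N_j$ meets at most $2^j$ epochs. Every initial part of it therefore has shortfall at most

$$\Xi_j=K'\sum_{k\le2^j}(1+\zeta_k).$$

We have $\mathbb E\Xi_j=O(2^j)$. Chebyshev's inequality for the martingale of centered $\zeta_k$ gives $\mathbb P(\Xi_j>K''2^j)=O(2^{-j})$ for a suitable $K''$. If period $n$ lies in stage $j\ge2$, then $n\ge N_{j-1}$, so $2^j\le2\log_2n$.

**(a)** By Proposition 1 and the Borel–Cantelli lemma, almost surely all but finitely many stages select $\ell(\theta)$ and have $\Xi_j\le K''2^j$. Testing adds $O(2^j)$ to each stage. Summing the geometric series gives the claim.

**(b)** The expected cost of a wrong selection in a late stage $j$ is $O(2^{2^j}e^{-c\sqrt{a(j)}\,2^j})$, which is summable over $j$. Correct runs cost $O(\log n)$ in total. Testing costs $O(a(n)\log n)$. ∎

## EC.7. Corollary 1

Lemma 1 holds because the trajectory does not depend on $\theta$. At each $x$, the map $f_S$ agrees with one of finitely many affine contractions $f_S^b$, obtained by replacing some coordinates of $Dx+q_S$ by $0$ or $1$. All these maps preserve a large ball. They define an analytic model with actions $(S,b)$, to which Proposition 2 applies.

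Consider the sequences $(\mathbf S,\mathbf b)$ for which $\mathbf S$ is ideal for $\theta$ in the clipped model and $X_{t+1}(\mathbf S)=f_{S_t}^{b_t}(X_t(\mathbf S))$ for all $t$. They form a nonempty closed invariant set, on which the two models have the same $G_t$.

Apply Proposition 2 to a minimal subset. For almost every $\theta$, it gives an ideal schedule that reveals a chart around $\theta$ from a fixed countable family. This is all that Sections EC.5 and EC.6 require. ∎

## EC.8. Proposition 4

Suppose $Y$ and $Y'$ have the same $\kappa$ and share a word of length $k\ge\kappa$. By contraction, their features in the last $\kappa$ positions of that word differ by $O(\lambda^k)$. Applying (3) to $v\in\ker\Pi_{Y'}$ gives $\|\Pi_Y(I-\Pi_{Y'})\|=O(\lambda^k)$. The same holds with the roles exchanged, so

$$\|\Pi_Y-\Pi_{Y'}\|=\|\Pi_Y(I-\Pi_{Y'})-(I-\Pi_Y)\Pi_{Y'}\|=O(\lambda^k).\tag{7}$$

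Let $\mathcal L_k(Y)$ be the set of words of length $k$ occurring in $Y$. Put

$$h(Y)=\inf_k k^{-1}\log|\mathcal L_k(Y)|,\qquad\alpha=\epsilon\log(1/\lambda).$$

Choose $L$ with $h_0:=L^{-1}\log|\mathcal L_L(Y)|\le h(Y)+\alpha$. Assign $Y$ to the class labeled $(\kappa,L,\mathcal L_L(Y))$. There are countably many labels.

Let $k$ be a multiple of $L$. The members of one class together contain at most $e^{h_0k}$ words of length $k$. Each member contains at least $e^{(h_0-\alpha)k}$ of them. So at most $e^{\alpha k}$ members can have pairwise disjoint sets $\mathcal L_k$.

By (7), members with $\delta$-separated projectors have disjoint sets $\mathcal L_k$ for a suitable $k=\log(1/\delta)/\log(1/\lambda)+O(1)$. There are therefore $O(\delta^{-\epsilon})$ of them. The bound passes to the closure with a different constant. ∎

## EC.9. Proposition 5

Under Assumption 4, $W_n$ is defined for all $\theta\in\mathbb R^d$, and the bounds of Lemma 1(a) hold on any fixed ball. Take an $s^2$-net of the closure of the class's projectors, with $O(s^{-2\epsilon})$ members. For $Q$ in the net, define

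$$v_Q(\theta)=\sup\frac{W_n(Q\theta,\mathbf S)-H}{n},$$

where the supremum is over $n$ and over $\kappa$-adapted pairs $(\mathbf S,\Pi)$ with $\|\Pi-Q\|\le s^2$. For these pairs and for $\theta\in\Theta$,

$$W_n(\theta,\mathbf S)=W_n(\Pi\theta,\mathbf S)=W_n(Q\theta,\mathbf S)+O(ns^2).\tag{8}$$

Hence $v_Q\le V+O(s^2)$ on $\Theta$. If one of these schedules is ideal for $\theta$, then also $v_Q(\theta)\ge V(\theta)-O(s^2)$.

**Step 1: $v_Q$ is nearly affine around most points.** On a large fixed ball, $\tilde v=v_Q+K|\cdot|^2$ is convex and bounded, uniformly in $Q$ and $s$. Put $s'=\sqrt d\,s$. Let $\mathrm{ex}(\theta)\ge0$ be the mean of $\tilde v$ over the ball $B(\theta,2s')$ minus $\tilde v(\theta)$.

Integrate $\mathrm{ex}$ against a fixed smooth nonnegative cutoff equal to $1$ on $\Theta$, and move the averaging onto the cutoff. This gives $\int_\Theta\mathrm{ex}=O(s^2)$.

Subtracting from $\tilde v$ a supporting affine function at $\theta$ leaves a nonnegative convex function with mean $\mathrm{ex}(\theta)$ on $B(\theta,2s')$. By Jensen's inequality, that function is at most $2^d\mathrm{ex}(\theta)$ on $B(\theta,s')$. Markov's inequality now shows that, for $\theta\in\Theta$ outside a set of measure $O(\eta)$, $v_Q$ is within $s^2/\eta$ of an affine function on $B(\theta,s')$.

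**Step 2: the maximum of two such functions.** For $Q,Q'$ in the net, define

$$\|e\|_*^2=|e|^2+s^{-2}\big(|Qe|^2+|Q'e|^2\big).$$

Tile $\mathbb R^d$ by unit cubes for this inner product. Each tile has Euclidean diameter at most $\sqrt d$, so the tiles meeting $\Theta$ have bounded total volume.

Call a tile *flat* if both $v_Q$ and $v_{Q'}$ are within $s^2/\eta$ of affine functions on it. When $\theta$ and $\theta+e$ share a tile, $|Qe|\le s'$ and $v_Q(\theta+e)=v_Q(\theta+Qe)$, and likewise for $Q'$. By Step 1, the points of $\Theta$ in non-flat tiles have measure $O(\eta)$. Discard them.

On a flat tile, $v=\max(v_Q,v_{Q'})$ is within $s^2/\eta$ of the maximum of two affine functions. Discard the points within $\|\cdot\|_*$-distance $6\eta$ of the tile's boundary, or of the hyperplane, if any, where these functions cross. This removes a fraction $O(\eta)$ of the tile. Every remaining $\theta$ satisfies

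$$v(\theta)-2v(\theta+e)+v(\theta+2e)\le4s^2/\eta\quad\text{whenever }\|e\|_*\le3\eta.\tag{9}$$

Over all pairs $Q,Q'$ we have discarded measure $O(s^{-4\epsilon}\eta)=O(s^\epsilon)$. This is summable over $s=2^{-k}$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies (9) for all pairs and all small $s$.

**Step 3: the loss.** Given the two triples, choose $Q,Q'$ within $s^2$ of $\Pi,\Pi'$. Then $|Qe|,|Q'e|\le2s\eta$, so $\|e\|_*\le3\eta$. Put $w(\vartheta)=W_n(Q'\vartheta,\mathbf S')/n$.

By definition, $w\le v+H/n$. By idealness and (8), $w(\theta+e)\ge v(\theta+e)-2H/n-O(s^2)$. The second difference of $w$ along $e$ is $O(|Q'e|^2)=O(s^2)$. Combining these facts with (9),

$$w(\theta)\ge v(\theta)-5H/n-O(s^2/\eta)\ge V(\theta)-5H/n-O(s^2/\eta).$$

One more application of (8) completes the proof. ∎

## EC.10. Theorem 2

Run Algorithm 1 with Algorithm 3 as base policy, using $b_j=j2^j$ and $\tau_j=j^{-1/4}$. As in Section EC.6, testing and wrong selections cost $O(\log^2n)$ in expectation. Fix $\theta$ outside the null sets of Proposition 5 for all classes, and fix a triple $(\theta,\mathbf S,\Pi)\in\mathcal K_{\ell(\theta)}$.

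A run of length $N$ on class $\ell(\theta)$ computes at most $N$ estimates. By Lemma 2, the probability that any of them deactivates this triple is at most $NKe^{-\log^2N/(16K)}=O(1/N)$. Suppose none does.

Let $(\theta+e,\mathbf S',\Pi')$ survive phase $k$. Then $|e|\le\eta$, and $|\bar\Pi e|\le s\eta/2$ for every projector $\bar\Pi$ chosen in that phase. Both $\Pi$ and $\Pi'$ are within $s^2$ of chosen projectors. Hence

$$|\Pi e|,\ |\Pi'e|\le s\eta/2+s^2\eta\le s\eta.$$

For $k$ beyond a threshold depending only on $\theta$, Proposition 5 therefore applies to every triple chosen in phase $k+1$. There are $O(s^{-2\epsilon})$ such triples. Any initial part of that phase, including the block of $\mathbf E^\circ$, has shortfall

$$O\Big(\big(s^{-2\epsilon}(s\eta)^{-2}s^2/\eta+\eta^{-2}\big)\log^2N\Big)=O(s^{-17\epsilon}\log^2N).$$

The phases before the threshold cost $O(\log^2N)$. Phase $k+1$ is reached only if $s^{-2}\le N$. So any initial part of the run has expected shortfall $O(N^{9\epsilon})$.

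Every stage $j\ge2$ begun by period $n$ has $N_j\le n^2$. Summing over stages gives $\mathbb ER(n)=O(n^{18\epsilon})$. Take $\epsilon\le\epsilon'/18$. ∎

## EC.11. Theorem 3

We use the chain rule for Kullback–Leibler divergence, Pinsker's inequality, and the Bretagnolle–Huber inequality $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ (Lattimore and Szepesvári 2020, Chapters 14–15). We write $R_\theta$ for the regret of the realized actions evaluated at $\theta$.

### Part (i)

Let $\Theta=[-1,1]$. The state is $(q,w)$, with $q$ in the complex unit disk and $w\in[0,1]$. It starts at $(1,1)$. Idling pays zero and maps the state to $(e^{\mathrm i}q/2,w/2)$. A visit has mean reward $w^4/64-(w\theta-\operatorname{Re}q)^2$ and resets the state to $(1,1)$. After $k$ idle periods, a visit therefore has mean

$$\mu_k(\theta)=4^{-k}\big(4^{-k}/64-(\theta-\cos k)^2\big).$$

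The set $A=\{\theta\in\Theta:|\theta-\cos k|\ge2^{-k}/4\text{ for all }k\ge0\}$ has measure at least $1$. For $\theta\in A$ we have $-\mu_k(\theta)\ge3\cdot16^{-k}/64$, so never visiting is optimal. For such $\theta$ and any $\theta'$,

$$\mu_k(\theta')\le-\mu_k(\theta)/3,\qquad\tfrac12\big(\mu_k(\theta)-\mu_k(\theta')\big)^2\le171|\theta-\theta'|^2\big(-\mu_k(\theta)\big).$$

The divergence over $n$ periods is thus at most $171|\theta-\theta'|^2\,\mathbb E_\theta R(n)$.

The parameters $\theta'$ with $\mu_k(\theta')>0$ for some $k$ form an open dense set, because the numbers $\cos k$ are dense in $[-1,1]$. At such a $\theta'$ the oracle earns at least $cn$ for large $n$, so $R_\theta+R_{\theta'}\ge cn$. The Bretagnolle–Huber inequality gives

$$\mathbb E_\theta R(n)+\mathbb E_{\theta'}R(n)\ge\frac{cn}{4}\exp\big(-171|\theta-\theta'|^2\,\mathbb E_\theta R(n)\big).$$

Suppose expected regret is $O(\log n)$ on a set of full measure. Choose $\theta\in A$ in that set. Then choose $\theta'$ as above, also in that set, so close to $\theta$ that the right side grows at least like $\sqrt n$. This is a contradiction. ∎

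### Part (ii)

We first recall the solution of this planning problem, due to Hubbard (1978) and Bak and Bruinsma (1982). Two visits at distance $l$ together cost

$$2^{-l}=\sum_{k\ge2}2^{-k-1}(k-l)_+.$$

Here $(k-l)_+$ counts the windows of length $k$ containing both visits. A window with $v$ visits contains $\sum_{j\ge1}(v-j)_+$ pairs. By Jensen's inequality, a schedule with visit frequency $\nu$ has average cost at least

$$\mathcal E(\nu)=\sum_{k\ge2}2^{-k-1}\sum_{j\ge1}(k\nu-j)_+.$$

Equality holds for $y_t=\lfloor(t+1)\nu\rfloor-\lfloor t\nu\rfloor$. Thus $V(\theta)=\max_{\nu\in[0,1]}(\theta\nu-\mathcal E(\nu))$. Each pair $(j,k)$ contributes a slope jump $k2^{-k-1}$ at $j/k$, and all slopes lie in $[0,2]$.

Fix a reduced fraction $p/q\in(0,1)$. For large $N$ with $Np\equiv-1\pmod q$, the number $\nu_N=p/q+1/(qN)$ is a fraction with denominator $N$. Every fraction in $(p/q,\nu_N]$ has denominator at least $N$. So the right derivatives $\theta=\mathcal E'_+(p/q)$ and $\theta'=\mathcal E'_+(\nu_N)$ differ by $O(N^22^{-N})$.

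Frequency $\nu$ loses at least $N2^{-N-q-1}(\nu-\nu_{N+q})_+$ at $\theta$. It loses at least $N2^{-N-1}(\nu_N-\nu)_+$ at $\theta'$. Adding these and minimizing over $\nu$,

$$V(\theta)+V(\theta')-2V\big(\tfrac{\theta+\theta'}2\big)\ge\frac{2^{-N-q-1}}{N+q}.$$

Take $n=\lfloor4^N/N^5\rfloor$. Payoffs are affine in the parameter, so Lemma 1 shows that every action sequence has $R_\theta+R_{\theta'}\ge c2^N/N^6$ for large $N$. This eventually exceeds $2\sqrt n/\log^4n$. The divergence over $n$ periods is $O(1/N)$. Hence, for large $N$, one of $\theta,\theta'$ satisfies

$$\mathbb P\big(R(n)>\sqrt n/\log^4n\big)>1/3.\tag{10}$$

Let $\mathcal C$ be the closure of the set of all $\mathcal E'_+(p/q)$. For each $n_0$, the parameters in $\mathcal C$ satisfying (10) for some $n\ge n_0$ are dense in $\mathcal C$, by what we just proved. They form a relatively open set, because the probability and the regret of each action sequence are continuous in $\theta$. Baire's theorem gives a parameter in all of these sets. ∎

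### Parts (iii) and (iv)

Both parts use models of the following form. In every period, the mean observation and the payoff equal

$$\theta_0+\theta_1u(x_t)-\Lambda(u(x_t)).$$

Here $u:\mathcal X\to[0,1]$, the function $\Lambda$ is $C^1$, and $\Lambda(u)-u^2/2$ is convex. Take $\Theta=[0,1]\times\Lambda'([0,1])$.

The best value of $u$ is $u^*(\theta_1)=(\Lambda')^{-1}(\theta_1)$. Put $L_\theta(n)=\sum_{t\le n}(u(x_t)-u^*(\theta_1))^2$. Compared with holding $u$ at $u^*$, the policy loses at least $L_\theta(n)/2$.

**Lemma 4.** *Suppose $\alpha_j\downarrow0$, and $u^*(\theta_1+\alpha_j)-u^*(\theta_1)\ge\delta_j>0$ wherever both terms are defined. Let $n_j=\lceil(\alpha_j\delta_j)^{-2}\rceil$ and $p_j(\theta)=\mathbb P_\theta(L_\theta(n_j)\ge\alpha_j^{-2}/4)$. For every policy, $\limsup_jp_j(\theta)\ge3/8$ at almost every $\theta$.*

*Proof.* Let $\theta'=T_j\theta=\theta+\alpha_j(-u^*(\theta_1),1)$, and suppose $\theta'\in\Theta$. Every action sequence has

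$$L_\theta(n_j)+L_{\theta'}(n_j)\ge n_j\delta_j^2/2\ge\alpha_j^{-2}/2.$$

The mean observations under the two parameters differ by $\alpha_j(u(x_t)-u^*(\theta_1))$. The state $x_t$ is known before observation $t$. We may therefore stop just before the observation at which $L_\theta$ reaches $\alpha_j^{-2}/4$. The stopped experiment has divergence at most $1/8$ and determines whether that threshold is reached by period $n_j$. Pinsker's inequality gives $p_j(\theta)+p_j(T_j\theta)\ge3/4$.

If the claim failed, some compact set $A$ of positive measure would have $p_j<3/8$ on $A$ for all large $j$. The maps $T_j$ preserve measure and converge uniformly to the identity. For large $j$, both $A$ and $T_jA$ lie in a neighborhood of $A$ with less than twice its measure. They must then intersect, which is a contradiction. ∎

**Part (iv).** Let the state lie in the complex unit disk and start at $1$. Idling rotates it by the golden angle, and a visit leaves it fixed. Take $u(x)=(1+\operatorname{Re}x)/2$ and $\Lambda(u)=u^2/2$.

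The first $k$ points of the golden rotation are $O(1/k)$-dense in the circle. By idling for at most $n^{1/3}$ periods, the oracle comes within $O(n^{1/3})$ of the payoff from holding $u$ at $u^*$. Apply Lemma 4 with $\alpha_j=\delta_j=1/j$, so that $n_j=j^4$. On the event there, $R(n_j)\ge\sqrt{n_j}/8-O(n_j^{1/3})$. ∎

**Part (iii).** Use the dynamics $x_{t+1}=(x_t+2y_t)/3$ on $[0,1]$. Two states whose last $k$ actions differ are at least $3^{-k}$ apart. Let $l_1<l_2<\cdots$ be positive integers, to be chosen below, and put $k_j=2^{j+5}l_j$.

*Step 1: schedules that broadcast a message.* A *message* $\mathbf w$ is a sequence of blocks $w_j\in\{0,1\}^{l_j}$. We encode it as a Toeplitz sequence. At position $t=2^{j-1}(2q+1)$, write a letter consisting of the parity of $j$ and entry $q\bmod(l_j+1)$ of the word $\#w_j$, where $\#$ is a separator. Number the six possible letters $1,\dots,6$, and replace letter $a$ by $a$ visits followed by one idle period.

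Suppose the action sequences of $\mathbf w$ and $\mathbf w'$ share a word of length $k_j$. Parsing after the first idle period, they share $2^j(l_j+1)\ge2^{j+1}$ consecutive letters, starting at some positions $t$ and $t'$.

We claim that $t\equiv t'\pmod{2^j}$. Otherwise $t-t'$ has 2-adic valuation $p<j$. Some position $t+i$ in the window has valuation $p+1$, and then $t'+i$ has valuation $p$. Their parities disagree, which is a contradiction.

The positions of level $j$ are therefore aligned. They spell a full cyclic rotation of $\#w_j$ and of $\#w'_j$, so $w_j=w'_j$.

*Step 2: a Lipschitz feature that reads the message.* Let $A_{\mathbf w}$ be the set of limit points of the state under the actions of $\mathbf w$. By Step 1, if $w_j\ne w'_j$, then $A_{\mathbf w}$ and $A_{\mathbf w'}$ are at least $3^{-k_j}$ apart.

Read each block as an integer in $[0,2^{l_j})$. Put $u_{\mathbf w}=\sum_j6^{-k_j}w_j$ and $\delta_j=6^{-k_j}/2$. Since $k_{j+1}\ge2k_j$, messages that first differ in block $j$ satisfy

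$$\delta_j\le|u_{\mathbf w}-u_{\mathbf w'}|\le2\cdot3^{-k_j}.$$

The function equal to $u_{\mathbf w}$ on each $A_{\mathbf w}$ is thus 2-Lipschitz. Extend it to a Lipschitz function $u:[0,1]\to[0,1]$.

From each point of $A_{\mathbf w}$, some action leads back into $A_{\mathbf w}$. By contraction, the oracle can hold $u$ at $u_{\mathbf w}$ up to summable errors.

*Step 3: the payoff.* Let $\nu$ be the law of $u_{\mathbf w}$ for a uniformly random message. Any interval shorter than $\delta_j$ has $\nu$-measure at most $2^{-l_j}$. In particular, $\nu$ has no atoms. Define $\Lambda$ by $\Lambda(0)=0$ and $\Lambda'(u)=u+\nu([0,u])$. The model satisfies Assumption 4.

The hypothesis of Lemma 4 holds with $\alpha_j=2^{1-l_j}$, since $\delta_j+2^{-l_j}\le\alpha_j$. The horizons are $n_j=4^{l_j}36^{k_j}$.

The image of the compact set $\{u_{\mathbf w}\}$ under $\Lambda'$ has Lebesgue measure at least $1$. When $\theta_1$ lies in this image, the oracle loses only $O(1)$ compared with holding $u$ at $u^*$. For almost every such $\theta$, Lemma 4 gives

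$$\mathbb P_\theta\big(R(n_j)\ge4^{l_j}/32-O(1)\big)>1/3\quad\text{for infinitely many }j.$$

For fixed $j$, $\log n_j$ is proportional to $l_j$. Since $\psi(n)=n^{o(1)}$, we can choose each $l_j$ so large that $\psi(n_j)\le2^{l_j}$. Every policy then suffers $\psi$ on a set of positive measure. ∎
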